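\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\WUI}{W^{\mathrm{UI}}}
\newcommand{\process}[1]{\langle #1 \rangle}
\newcommand{\qtext}[1]{\quad\text{#1}\quad}

\title{A Short Proof of Optimality for Anytime-Valid Tests\\ of Composite Nulls}
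\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected stopping time of level-$\alpha$ power-one tests of a composite null $\calP_0$. \citet{shekhar2025} proved that a test which learns a Donsker--Varadhan~(DV) witness function by empirical risk minimization satisfies $\EE_P[\tau_\alpha] \leq (1+o(1))\log(1/\alpha)/\gamma^*$ as $\alpha \downarrow 0$, where $\gamma^*$ is the minimum relative entropy from the alternative $P$ to $\calP_0$. This matches the known lower bound.

We give an elementary proof of this theorem, for the same test and with no additional hypothesis. We subtract a small multiple of its square from each increment of the log-wealth, sum up to the stopping time, and take expectations. No martingale concentration inequality, last-exit time or minimax theorem is needed. The argument gives an explicit bound for every $\alpha$, and it uses two moments where the original uses more than four. We also give a short proof of Shekhar's companion theorem for finite alphabets, valid for arbitrary null sets.
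\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Suppose that $X_1, X_2, \ldots$ are i.i.d.\ observations from an unknown distribution $P$ on a measurable space $(\calX, \calB)$, and that we wish to test
\[
H_0: P \in \calP_0 \qtext{versus} H_1: P \in \calP_1
\]
for two disjoint nonempty classes of distributions. A sequential test is a stopping time $\tau_\alpha$ at which $H_0$ is rejected. It has level $\alpha \in (0,1)$ if $\PP_Q(\tau_\alpha < \infty) \leq \alpha$ for every $Q \in \calP_0$, and it has power one if $\PP_P(\tau_\alpha < \infty) = 1$ for every $P \in \calP_1$. How soon such a test can stop is limited by
\[
\gamma^* \equiv \gamma^*(P, \calP_0) \coloneqq \inf_{Q \in \calP_0} \dkl(P \parallel Q),
\]
where $\dkl$ is the relative entropy. The main result of \citet[Theorem~3.1]{shekhar2025} states that a natural plug-in test reaches this limit as $\alpha \downarrow 0$. Our purpose is to show that this follows from a short computation with first and second moments.

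Section~\ref{subsec:preliminaries} fixes conventions, and Section~\ref{subsec:related} reviews earlier work and explains the idea of the proof. Section~\ref{sec:finite} states the companion result for finite alphabets, and Section~\ref{sec:general} states the main theorem. The two proofs are in Appendices~\ref{proof:finite} and~\ref{proof:general}, and neither depends on the other.

\subsection{Preliminaries}
\label{subsec:preliminaries}

We work with a filtration $\process{\calM_n} = \{\calM_n : n \geq 0\}$ such that $X_n$ is $\calM_n$-measurable and independent of $\calM_{n-1}$. A sequence of random functions $\process{g_n}$ on $\calX$ is \emph{predictable} if each $g_n$ is $\calM_{n-1} \otimes \calB$-measurable. Conditional expectations of $g_n(X_n)$ given $\calM_{n-1}$ are then computed by treating $g_n$ as fixed. We write $u^+ = \max\{u, 0\}$, and use the conventions $0 \cdot \infty = 0$, $1/0 = \infty$ and $1/\infty = 0$.

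The following bound explains the word ``optimal''. It is not used in our proofs.

\begin{fact}[Lower Bound; see {\citealp[Theorem~3.1]{agrawal2026}}]
\label{fact:lower}
If $\tau_\alpha$ has level $\alpha$ and power one, then $\EE_P[\tau_\alpha] \geq \log(1/\alpha)/\gamma^*(P, \calP_0)$ for every $P \in \calP_1$.
\end{fact}

\begin{definition}[First-Order Optimality]
\label{def:optimal}
A family $\process{\tau_\alpha} = \{\tau_\alpha : \alpha \in (0,1)\}$ of level-$\alpha$ tests is \emph{optimal} if, for every $P \in \calP_1$ with $\gamma^*(P, \calP_0) > 0$,
\begin{equation}
\label{eq:optimal}
\limsup_{\alpha \downarrow 0} \frac{\EE_P[\tau_\alpha]}{\log(1/\alpha)} \leq \frac{1}{\gamma^*(P, \calP_0)}.
\end{equation}
\end{definition}

\subsection{Related Work and Overview of Our Results}
\label{subsec:related}

Our method comes from renewal theory. The textbook proof of the elementary renewal theorem truncates the steps of a random walk, so that the overshoot is bounded, and then applies Wald's identity \citep[see][]{gut1988}. \citet{chow1963} and \citet{siegmund1967} extended that theorem beyond i.i.d.\ steps, and \citet{lorden1970} controlled the overshoot by a second moment. For parametric likelihood ratios with predictable plug-in estimates, \citet{robbins1974} and \citet{lorden2005} related the expected stopping time to the accumulated cost of estimation. These ideas are not ours. Our contribution is to show that a very simple form of them is enough for the nonparametric theorem considered here.

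The closest work is \citet{shekhar2025}, to which both theorems below, the DV $e$-process $\process{W_n}$ and Assumption~\ref{assump:general} are due. It contains the only earlier proof of the main theorem that we know of. That proof first appeals to the DV formula and Sion's minimax theorem. It then bounds the martingale part of $\log W_n$ with a moment inequality of \citet{pinelis1994}, and bounds the drift with the usual excess-risk inequality for empirical risk minimization~(ERM). Next it shows that the last time at which either bound fails has finite mean, and finally it inverts a nonlinear boundary that depends on this random time. Of these steps we retain only the ERM inequality.

Several other recent papers obtain sharp stopping-time bounds. \citet{waudby2025} treat a class of portfolio-type $e$-processes under a pathwise regret guarantee, which is not assumed here. \citet[Corollary~4.2]{agrawal2026} show that thresholding an $e$-process with the optimal growth rate gives an optimal test under an additional integrable convergence condition, and that growth alone does not suffice. That condition would still have to be verified for the DV $e$-process. \citet{ramdas2026} and \citet{degenne2026} construct optimal tests in great generality, with the constant identified by \citet{ram2026}, by combining bets on blocks of observations. Their tests differ from the ERM test, whose stopping time is the subject of the theorem.

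\paragraph{Overview of our results.}
Let $V_n$ denote the $n$th increment of $\log W_n$. Our proof of the main theorem (Theorem~\ref{theorem:general}) rests on the inequality
\[
V_n - \eps V_n^2 \;\leq\; \min\{V_n,\; 1/(4\eps)\}.
\]
It implies that the sum of the penalized increments $V_n - \eps V_n^2$, up to and including the stopping time, is at most $\log(1/\alpha) + 1/(4\eps)$ on every path. On the other hand, each penalized increment has conditional mean at least $\gamma^* - O(\eps)$, except in the rounds where ERM has chosen poorly, and those rounds have finite total expected cost. Comparing the two statements proves the theorem. The fluctuations of $\log W_n$ around its drift never have to be estimated.

For finite alphabets (Theorem~\ref{theorem:finite}), we use the fact that once the empirical frequencies have small \emph{relative} error, so do all log-likelihoods simultaneously. This replaces the regret bound for the Krichevsky--Trofimov code, the saddle-point representation and the fixed-point lemma of the original proof.

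\section{Finite Alphabet Case}
\label{sec:finite}

Let $\calX$ be finite, let $\Theta$ be the simplex of probability mass functions on $\calX$, and let the null be a nonempty set $\Theta_0 \subset \Theta$. For $q \in \Theta$, write $q^n[X^n] = \prod_{i=1}^n q[X_i]$.

\paragraph{Construction of the test.}
Let $\pi$ be the Jeffreys prior $\mathrm{Dirichlet}(1/2, \ldots, 1/2)$ on $\Theta$. Following the universal inference principle of \citet{wasserman2020}, define
\begin{equation}
\label{eq:UI}
\WUI_n = \frac{\int_\Theta q^n[X^n]\, \pi(dq)}{\sup_{q \in \Theta_0} q^n[X^n]}, \qtext{and} \tau_\alpha = \inf\{n \geq 1 : \WUI_n \geq 1/\alpha\}.
\end{equation}

\begin{theorem}
\label{theorem:finite}
For every $\alpha \in (0,1]$, the test~\eqref{eq:UI} has level $\alpha$. For every $\theta \in \Theta$ with $\gamma^* = \inf_{q \in \Theta_0} \dkl(\theta \parallel q) > 0$, we have $\EE_\theta[\tau_\alpha] < \infty$ and
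\[
\limsup_{\alpha \downarrow 0} \frac{\EE_\theta[\tau_\alpha]}{\log(1/\alpha)} \leq \frac{1}{\gamma^*}.
\]
\end{theorem}

The proof is in Appendix~\ref{proof:finite}. For compact and convex $\Theta_0$, this is Theorem~2.1 of \citet{shekhar2025}. That \emph{some} test attains the constant $1/\gamma^*$ for an arbitrary null on a finite alphabet also follows from \citet[Sections~4.3 and~5.2]{degenne2026}.

\section{Extension to General Alphabets}
\label{sec:general}

Now let $(\calX, \calB)$ be arbitrary, and let $\calF$ be a class of measurable real-valued functions on $\calX$. For $f \in \calF$ and an alternative $P$, define
\[
\psi_0(f) = \sup_{Q \in \calP_0} \log \EE_Q[e^{f(X)}], \qquad
L(f) = \EE_P[f(X)] - \psi_0(f), \qquad
\Lhat_n(f) = \frac1n \sum_{i=1}^n f(X_i) - \psi_0(f).
\]
We keep the hypotheses of \citet{shekhar2025} with their original labels.

\begin{assumption}
\label{assump:general}
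The following hold for each $P \in \calP_1$, where $\delta$, $B_P$ and $\process{r_n}$ may depend on $P$.
\begin{itemize}
\item \textbf{(A1)} $\calP_0$ is convex and weakly compact (with $\calX$ a metric space).
\item \textbf{(A2)} $\sup_{f \in \calF} L(f) = \gamma^*(P, \calP_0) > 0$.
\item \textbf{(A3)} $\sup_{f \in \calF} \EE_P[|f(X)|^{4+\delta}] \leq B_P < \infty$ for some $\delta > 0$.
\item \textbf{(A4)} $\sup_{f \in \calF} |\psi_0(f)| \leq B_0 < \infty$.
\item \textbf{(A5)} For some real sequence $r_n \to 0$ and all $n \geq 1$, the event $\{\sup_{f \in \calF} |\Lhat_n(f) - L(f)| \leq r_n\}$ has probability at least $1 - n^{-2-\delta/3}$ under $P$.
\end{itemize}
\end{assumption}

Conditions \textbf{(A3)} and \textbf{(A4)} enter only through the second-moment bound
\begin{equation}
\label{eq:sigma}
\sigma \coloneqq \sup_{f \in \calF} \Big(\EE_P\big[(f(X) - \psi_0(f))^2\big]\Big)^{1/2} \leq B_P^{1/(4+\delta)} + B_0 < \infty.
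\end{equation}

\begin{definition}[DV $e$-process; \citealp{shekhar2025}]
\label{def:DV}
Take any $f_1 \in \calF$, and for $n \geq 1$ let $f_{n+1}$ maximize $\Lhat_n$ over $\calF$. Set $W_0 = 1$ and
\[
V_n = f_n(X_n) - \psi_0(f_n), \qquad W_n = W_{n-1}\, e^{V_n}, \qquad \tau_\alpha = \inf\{n \geq 1 : W_n \geq 1/\alpha\}.
\]
\end{definition}

As in the original, this definition presupposes that the maximizers exist and are chosen measurably, so that $\process{f_n - \psi_0(f_n)}$ is predictable. Remark~\ref{remark:other} covers inexact maximizers.

\begin{theorem}
\label{theorem:general}
Under Assumption~\ref{assump:general}, the test of Definition~\ref{def:DV} has level $\alpha$ for every $\alpha \in (0,1)$. For every $P \in \calP_1$ and every $0 < \eps < \gamma^*/(1+\sigma^2)$,
\begin{equation}
\label{eq:main}
\EE_P[\tau_\alpha] \leq \frac{\log(1/\alpha) + C_\eps}{\gamma^* - (1+\sigma^2)\eps},
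\qtext{where}
C_\eps = \frac{1}{4\eps} + 6\sigma + \sum_{n \geq 1} (2r_n - \eps)^+ < \infty.
\end{equation}
In particular, the tests $\process{\tau_\alpha}$ have power one and are optimal in the sense of Definition~\ref{def:optimal}.
\end{theorem}

The level and optimality claims together are Theorem~3.1 of \citet{shekhar2025}. The complete proof is in Appendix~\ref{proof:general}, and the following remarks record what else can be read off from it.

\begin{remark}
\label{remark:hypotheses}
The proof does not use \textbf{(A1)}, nor the convexity of $\calF$ assumed in the original. Indeed, \textbf{(A2)} already expresses $\gamma^*$ as a supremum over $\calF$, so there is no infimum and supremum to exchange. Conditions \textbf{(A3)} and \textbf{(A4)} can be replaced by $\sigma < \infty$. The failure probabilities in \textbf{(A5)} can be any summable sequence $\process{p_n}$, in which case $6\sigma$ becomes $2\sigma(1 + \sum_n p_n)$.
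\end{remark}

\begin{remark}
\label{remark:other}
\citet[Remarks~2 and~7]{shekhar2025} asks for conditions under which other choices of $\process{f_n}$ give optimal tests. Inequality~\eqref{eq:stopped} below holds for every predictable choice from $\calF$. Given \textbf{(A2)} and $\sigma < \infty$, it therefore suffices that
\[
\sum_{n \geq 1} \PP_P\big(L(f_n) < \gamma^* - \eps\big) < \infty \qtext{for every} \eps > 0.
\]
Under \textbf{(A5)}, this is the case whenever $f_{n+1}$ maximizes $\Lhat_n$ to within a deterministic error $s_n \to 0$, since~\eqref{eq:erm} then holds with $2r_n + s_n$ in place of $2r_n$.
\end{remark}

\begin{remark}
\label{remark:rate}
The bound~\eqref{eq:main} also gives a rate. If $r_n = O(\sqrt{\log n/n})$, then the sum in $C_\eps$ runs over $n = O(\eps^{-2}\log(1/\eps))$ only, and $C_\eps = O(\eps^{-1}\log(1/\eps))$. With $A = \log(1/\alpha)$ and $\eps = \sqrt{\log A/A}$, we obtain $\EE_P[\tau_\alpha] \leq A/\gamma^* + O(\sqrt{A \log A})$ as $\alpha \downarrow 0$.
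\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The optimality of the DV test follows from two properties: its increments have bounded conditional second moments, and the expected number of rounds in which ERM is more than $\eps$ from optimal is finite. The step from these properties to the stopping-time bound involves only conditional moments, which suggests that the argument may be useful for dependent observations. It would also be interesting to find the exact order of $\EE_P[\tau_\alpha] - \log(1/\alpha)/\gamma^*$ for nonparametric classes, for which Remark~\ref{remark:rate} gives only an upper bound.

\appendix

\section{Additional Background}
\label{appendix:background}

We use two classical inequalities. The first serves only to establish the level of the tests, and the second is needed only for finite alphabets.

\begin{fact}[\citealp{ville1939}]
\label{fact:ville}
A nonnegative supermartingale $\process{M_n}$ with $M_0 = 1$ satisfies $\PP(\exists n \geq 1 : M_n \geq 1/\alpha) \leq \alpha$ for all $\alpha \in (0,1]$.
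\end{fact}

\begin{fact}[\citealp{hoeffding1963}]
\label{fact:hoeffding}
The average $\phat_n$ of $n$ independent $\mathrm{Bernoulli}(p)$ variables satisfies $\PP(|\phat_n - p| > t) \leq 2e^{-2nt^2}$ for all $t > 0$.
\end{fact}

\section{Proof of Theorem~\ref{theorem:finite} (Finite Alphabet)}
\label{proof:finite}

The level is established as in \citet{wasserman2020}. Under $\theta_0 \in \Theta_0$, we have $\WUI_n \leq \int_\Theta (q^n[X^n]/\theta_0^n[X^n])\,\pi(dq)$. The right-hand side is a mixture of likelihood ratios, hence a nonnegative supermartingale starting from $1$, and Fact~\ref{fact:ville} applies.

\paragraph{Expected Stopping Time.}
Fix $\theta$ with $\gamma^* > 0$, and $\eps \in (0,1)$. Let $\phat_n$ be the empirical mass function of $X^n$, and let
\[
G_n = \big\{(1-\eps)\theta[x] \leq \phat_n[x] \leq (1+\eps)\theta[x] \text{ for all } x \in \calX\big\}.
\]
Almost surely, no symbol with $\theta[x] = 0$ is observed. Applying Fact~\ref{fact:hoeffding} to each of the other symbols gives $\sum_{n \geq 1} \PP_\theta(G_n^c) < \infty$.

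Write $\ell(p, q) = \sum_x p[x] \log(1/q[x])$ and $H = \ell(\theta, \theta)$. Then $q^n[X^n] = e^{-n\ell(\phat_n, q)}$ and $\ell(\theta, q) = H + \dkl(\theta \parallel q)$. Since every $\log(1/q[x])$ is nonnegative, on $G_n$ we have
\begin{equation}
\label{eq:sandwich}
(1-\eps)\,\ell(\theta, q) \leq \ell(\phat_n, q) \leq (1+\eps)\,\ell(\theta, q) \qtext{for all} q \in \Theta.
\end{equation}
The set $U = \{q : \dkl(\theta \parallel q) < \eps\}$ is a neighborhood of $\theta$ in $\Theta$, so $\pi(U) > 0$. As in \citet{schwartz1965}, restrict the integral in~\eqref{eq:UI} to $U$. Using~\eqref{eq:sandwich} in the numerator and in the denominator, we get, on $G_n$,
\[
\WUI_n \geq \pi(U)\, e^{n\gamma_\eps}, \qtext{where} \gamma_\eps = (1-\eps)(H + \gamma^*) - (1+\eps)(H + \eps).
\]
Note that $\gamma_\eps \to \gamma^*$ as $\eps \downarrow 0$, and take $\eps$ small enough that $\gamma_\eps > 0$. For $n > \log(1/(\alpha\pi(U)))/\gamma_\eps$, the event $G_n$ implies $\tau_\alpha \leq n$. Therefore
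\[
\EE_\theta[\tau_\alpha] = \sum_{n \geq 0} \PP_\theta(\tau_\alpha > n) \leq 1 + \frac{\log(1/\alpha) + \log(1/\pi(U))}{\gamma_\eps} + \sum_{n \geq 1} \PP_\theta(G_n^c) < \infty.
\]
Divide by $\log(1/\alpha)$, let $\alpha \downarrow 0$, and then let $\eps \downarrow 0$. \hfill\qedsymbol

\section{Proof of Theorem~\ref{theorem:general} (General Alphabet)}
\label{proof:general}

Under any $Q \in \calP_0$, the definition of $\psi_0$ gives $\EE_Q[e^{V_n} \mid \calM_{n-1}] \leq 1$. Thus $\process{W_n}$ is a nonnegative supermartingale, and the test has level $\alpha$ by Fact~\ref{fact:ville}.

\paragraph{Expected Stopping Time.}
Fix $P \in \calP_1$ and $\eps$ as in the theorem, and put
\[
Y_n = V_n - \eps V_n^2, \qquad D_n = \big(\gamma^* - \eps - L(f_n)\big)^+, \qquad \gamma_\eps = \gamma^* - (1+\sigma^2)\eps > 0.
\]
Since $f_n$ is predictable, \eqref{eq:sigma} shows that $Y_n$ is integrable and that
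\[
\EE_P[Y_n \mid \calM_{n-1}] \;\geq\; L(f_n) - \eps\sigma^2 \;\geq\; \gamma_\eps - D_n.
\]
Let $T = \min\{\tau_\alpha, N\}$ for an integer $N \geq 1$. The test has not stopped by time $T-1$, so $\sum_{n<T} Y_n \leq \log W_{T-1} \leq \log(1/\alpha)$. Moreover, $Y_T \leq \max_v (v - \eps v^2) = 1/(4\eps)$. As $\{T \geq n\} \in \calM_{n-1}$ and $D_n \geq 0$, it follows that
\begin{equation}
\label{eq:stopped}
\log\frac1\alpha + \frac{1}{4\eps}
\;\geq\; \EE_P\bigg[\sum_{n=1}^{T} Y_n\bigg]
= \sum_{n=1}^N \EE_P\Big[\boldsymbol{1}_{T \geq n}\, \EE_P[Y_n \mid \calM_{n-1}]\Big]
\;\geq\; \gamma_\eps\, \EE_P[T] - \sum_{n \geq 1} \EE_P[D_n].
\end{equation}

It remains to bound the last sum. By~\eqref{eq:sigma}, $|L| \leq \sigma$ on $\calF$, and by \textbf{(A2)}, $\gamma^* = \sup_{\calF} L$. Hence $D_n \leq 2\sigma$ always. On the event in \textbf{(A5)}, which fails with probability at most $n^{-2}$, every $f \in \calF$ satisfies
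\begin{equation}
\label{eq:erm}
L(f_{n+1}) \;\geq\; \Lhat_n(f_{n+1}) - r_n \;\geq\; \Lhat_n(f) - r_n \;\geq\; L(f) - 2r_n.
\end{equation}
Taking the supremum over $f$ gives $D_{n+1} \leq (2r_n - \eps)^+$ on that event. Consequently,
\[
\sum_{n \geq 1} \EE_P[D_n] \;\leq\; 2\sigma + \sum_{n \geq 1} \Big((2r_n - \eps)^+ + \frac{2\sigma}{n^2}\Big) \;\leq\; 6\sigma + \sum_{n \geq 1} (2r_n - \eps)^+,
\]
and the final sum has finitely many nonzero terms because $r_n \to 0$.

Substituting into~\eqref{eq:stopped} and letting $N \to \infty$ proves~\eqref{eq:main} by monotone convergence. Since $C_\eps$ does not depend on $\alpha$, dividing~\eqref{eq:main} by $\log(1/\alpha)$, letting $\alpha \downarrow 0$, and then letting $\eps \downarrow 0$ proves~\eqref{eq:optimal}. \hfill\qedsymbol

\end{document}
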